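# ORACLE COMPLEXITY OF NONSMOOTH COMPOSITE OPTIMIZATION WITH NON-LIPSCHITZ REGULARIZATION: BELOW THE EXPONENTS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of gradient evaluations needed to reach an $(\epsilon,\delta)$-approximate first-order stationary point of the sum of a smooth function, a nonsmooth composite function and an $\ell_p$ regularizer over a compact convex set. Wang and Chen proved the bounds $\mathcal O(\epsilon^{-2})$ for inexact gradients, $\tilde{\mathcal O}(N+N^{2/3}\epsilon^{-2})$ for sums of $N$ functions, and $\tilde{\mathcal O}(\epsilon^{-10/3})$ for expectations. In terms of an effective dimension $d\ge4$, we lower these to $\mathcal O(\epsilon^{-2+8/(d+6)})$, $\tilde{\mathcal O}(N+(\sqrt N\epsilon^{-2})^{1-4/(d+8)})$ and $\tilde{\mathcal O}(\epsilon^{-3+13/(d+9)})$, using a randomized method that never queries a value of the smooth function. The hidden factors do not depend on $d$. Under the hypotheses of Wang and Chen, $d$ is at most the number of unregularized directions plus a constant independent of $\epsilon$ and of the number of variables. For expectations and $d\ge13$, we prove that $\Omega(\epsilon^{-3+13/d})$ oracle calls are necessary to find an approximate stationary point no worse than the starting point. The optimal exponent in that case is therefore $3-13/d+\mathcal O(d^{-2})$.

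**Key words.** non-Lipschitz regularization, composite optimization, inexact oracle, variance reduction, lower complexity bound

**MSC codes.** 90C26, 90C15, 90C60, 65K05

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal F}\ Q(x):=f(x)+h(c(x))+\|Vx\|_p^p,\tag{1.1}$$
where $\mathcal F\subset\mathbb R^n$ is compact and convex, $f$ and the vector-valued map $c$ have Lipschitz derivatives, $h$ is convex and Lipschitz, $V$ has rows $v_1^T,\dots,v_{\bar n}^T$, and $0<p<1$. In sparse estimation the three terms model a loss, a constraint penalty and a sparsity prior. The loss usually has one of the forms
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x)\qquad\text{or}\qquad f(x)=\mathbb E[\mathbf F(x,\xi)],\tag{1.2}$$
so its exact values and gradients are costly or unavailable.

Cartis, Gould and Toint [8] prove an $\mathcal O(\epsilon^{-2})$ bound for minimizing $f+h\circ c$, and Gratton, Simon and Toint [12] allow inexact evaluations. Chen, Toint and Wang [9] treat smooth functions with $\ell_p$ terms. Wang and Chen [19] analyze the full problem (1.1) and show that $\mathcal O(\epsilon^{-2})$ inexact gradients suffice. They assume that the $v_i$ are orthonormal, that $\mathcal F$ is stable under projection onto each $\ker v_i^T$, and that the radii in their subproblem tests stay bounded away from zero.

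For the losses (1.2), recursive variance reduction [11, 15, 21] gives the rates $N+\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$ on smooth problems. Xu, Jin and Yang [20] extend them to nonconvex regularizers with a computable proximal map. The rates $\epsilon^{-2}$, $\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$ are matched by the lower bounds in [7], [16] and [4], whose instances have dimension growing with $1/\epsilon$.

On a cube of fixed dimension, exact function values allow faster methods for smooth objectives. This was shown by Vavasis [18] and developed by Bubeck and Mikulincer [6] and by Hollender and Zampetakis [14]. The recent preprints [22, 23] study randomized methods with exact first- and second-order oracles. The exponents in these works depend on the number of variables, and their exact oracles are unavailable in the setting of [19].

**Contribution.** The following table summarizes our upper bounds, omitting logarithms in the last two rows.

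| Oracle | Wang and Chen [19] | Dimension-free rate for smooth problems | This paper |
|---|---|---|---|
| Inexact gradient | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2+8/(d+6)}$ |
| Finite sum | $N+N^{2/3}\epsilon^{-2}$ | $N+\sqrt N\epsilon^{-2}$ | $N+(\sqrt N\epsilon^{-2})^{1-4/(d+8)}$ |
| Expectation | $\epsilon^{-10/3}$ | $\epsilon^{-3}$ | $\epsilon^{-3+13/(d+9)}$ |

(i) The bounds hold with $d\le\max\{4,n\}$ without any of the three assumptions of [19] listed above. Under the first two, $d\le\max\{4,n-\bar n+S\}$, where $S$ depends only on $p$, a Lipschitz constant and the diameter of $\mathcal F$. For square $V$, the regularizer thus lowers the exponents by an amount independent of $n$.

(ii) We estimate gradients, and the function values that the oracle withholds, on trees of reference points that are reused whenever the method returns to a region. This reuse is needed for the constant $13$. Combining our search with the usual recursive estimator gives only $3-12/d+\mathcal O(d^{-2})$.

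(iii) We prove the lower bound $\Omega(\epsilon^{-3+13/d})$ for expectations, so the constant $13$ is sharp. To our knowledge, the stochastic upper and lower bounds are new even for smooth objectives.

Several ingredients come from earlier work. The local step is a trust-region step as in [8]. The outer search combines the warm start of [18] with the random sampling of Aldous [3]. Randomized grid search with exact values also appears in [22], and we claim no novelty for that case. The trees draw on cover trees [5], multilevel Monte Carlo [13] and nested variance reduction [21]. Lemma 2.3 is in the spirit of the bounds on nonzero entries in [10].

**Organization.** Section 2 describes the method, and Section 3 analyzes it with inexact gradients. Sections 4 and 5 treat finite sums and expectations. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Algorithm description

We write $J$ for the Jacobian of $c$ and make the following assumption throughout.

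**Assumption 2.1.** *The set $\mathcal F$ is nonempty, compact and convex, with diameter at most $R$, where $R\ge1$. On $\mathcal F$, $\nabla f$ is $L_f$-Lipschitz and $J$ is $L_c$-Lipschitz. The function $h$ is convex and $L_h$-Lipschitz.*

Fix $\epsilon\in(0,1]$ and $L\ge\max\{1,\,L_f+L_hL_c,\,\max_i\|v_i\|\}$, and set
$$\tau=\frac{\epsilon}{2L},\qquad \kappa=\frac R\tau=\frac{2LR}{\epsilon}.$$
For $x,x+s\in\mathcal F$, Taylor's theorem gives
$$\big|f(x+s)+h(c(x+s))-f(x)-\nabla f(x)^Ts-h(c(x)+J(x)s)\big|\le\tfrac L2\|s\|^2.\tag{2.1}$$
Let $\mathcal A(x)=\{i:|v_i^Tx|>\epsilon\}$, and define
$$\mathcal D(x,\delta)=\{s:\ x+s\in\mathcal F,\ \|s\|\le\delta,\ v_i^Ts=0\text{ for }i\notin\mathcal A(x)\},$$
$$\ell(x,g;s)=h(c(x))-h(c(x)+J(x)s)-g^Ts-\sum_{i\in\mathcal A(x)}p|v_i^Tx|^{p-1}\operatorname{sgn}(v_i^Tx)\,v_i^Ts.$$
The stationarity measure of [19] is $\psi_Q^{\epsilon,\delta}(x)=\max_{s\in\mathcal D(x,\delta)}\ell(x,\nabla f(x);s)$.

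**Definition 2.2.** *A point $x\in\mathcal F$ is an $(\epsilon,\delta)$-approximate first-order stationary point if $\psi_Q^{\epsilon,\delta}(x)\le\epsilon\delta$. Given a starting point $x_0\in\mathcal F$, we call $x$ an $\epsilon$-solution if this holds for every $\delta\in[\tau,1]$ and $Q(x)\le Q(x_0)$.*

This asks for more than [19], where one radius $\delta$ suffices. The descent condition excludes trivial answers: if $V=I$ and $0\in\mathcal F$, then the origin is stationary for every $f$.

We first use the regularizer to reduce the dimension.

**Lemma 2.3.** *Suppose that the $v_i$ are orthonormal, that $(I-v_iv_i^T)\mathcal F\subseteq\mathcal F$ for all $i$, and that $f+h\circ c$ is $G$-Lipschitz on $\mathcal F$. Without oracle calls, one can find $x\in\mathcal F$ such that $Q(x)\le Q(x_0)$ and the number of nonzero entries of $Vx$ is at most*
$$S:=\beta\,(GR^{1-p})^{2/(2-p)},\qquad\text{where }\ \beta:=\frac{2-p}{1-p}.$$

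*Proof.* Start with $x=x_0$. Let $b_1\le\dots\le b_k$ be the nonzero numbers among the $|v_i^Tx|$, and put $\Sigma_j=\sum_{i\le j}b_i^p$. Setting the $j$ smallest entries to zero by projections preserves feasibility and moves $x$ by $(\sum_{i\le j}b_i^2)^{1/2}$. In particular, $\sum_{i\le k}b_i^2\le R^2$. The move does not increase $Q$ if $\Sigma_j\ge G(\sum_{i\le j}b_i^2)^{1/2}$. Make such moves until none is available.

If $k\ge1$ at the end, then for every $j$ we have $\Sigma_j^2<G^2\sum_{i\le j}b_i^2\le G^2b_j^{2-p}\Sigma_j$, so $\Sigma_j<G^2b_j^{2-p}$. Let $j$ attain $\mu:=\min_i b_i^{2-2p}/i$. Then
$$\Sigma_j\ge b_j^p\sum_{i\le j}(i/j)^{p/(2-2p)}\ge jb_j^p/\beta,$$
and hence $\mu>1/(\beta G^2)$. Since $1/(1-p)=\beta-1$,
$$R^2\ge\sum_{i\le k}(\mu i)^{\beta-1}\ge\mu^{\beta-1}k^\beta/\beta.$$
Thus $k^\beta\le\beta^\beta G^{2(\beta-1)}R^2$, which is $k\le S$. ∎

When Lemma 2.3 applies, we replace $x_0$ by the point it provides. In all cases, define
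$$X=\{x\in\mathcal F:\ v_i^Tx=0\text{ whenever }v_i^Tx_0=0\},\qquad d=\max\{4,\dim X\}.$$
We call $d$ the *effective dimension*. Under the hypotheses of Lemma 2.3, $\dim X\le n-\bar n+S$. We normalize $f(x_0)=0$, which changes no gradient.

The local part of the method is as follows.

**Algorithm 2.1: Descend$(x)$.** Repeat the following steps $T$ times, then return $x$.

1. Obtain an estimate $g$ of $\nabla f(x)$.
2. Find $s$ maximizing the concave function $\ell(x,g;\cdot)$ over $\mathcal D(x,\tau)$.
3. If $\ell(x,g;s)\le\frac34\epsilon\tau$, stop the entire method and output $x$. Otherwise replace $x$ by $x+s$.

Iterates that start in $X$ remain in $X$, by the definition of $\mathcal D$.

**Lemma 2.4.** *Suppose $\|g-\nabla f(x)\|\le\epsilon/4$. If the test in Step 3 succeeds, then $\psi_Q^{\epsilon,\delta}(x)\le\epsilon\delta$ for all $\delta\ge\tau$. Otherwise $Q(x+s)\le Q(x)-L\tau^2/2$.*

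*Proof.* Replacing $g$ by $\nabla f(x)$ changes $\ell$ by at most $\epsilon\tau/4$ on $\mathcal D(x,\tau)$. In the first case, therefore, $\psi_Q^{\epsilon,\tau}(x)\le\epsilon\tau$. The function $\ell$ is concave in $s$ and vanishes at $0$, and $(\tau/\delta)\mathcal D(x,\delta)\subseteq\mathcal D(x,\tau)$. Hence $\psi_Q^{\epsilon,\delta}(x)\le(\delta/\tau)\psi_Q^{\epsilon,\tau}(x)\le\epsilon\delta$.

In the second case, $\ell(x,\nabla f(x);s)>\epsilon\tau/2=L\tau^2$. For $i\in\mathcal A(x)$ we have $|v_i^Ts|\le\epsilon/2<|v_i^Tx|$. The sign of $v_i^Tx$ is thus preserved, and by concavity $|v_i^T(x+s)|^p$ is at most its linearization. The other regularization terms do not change. Now (2.1) gives $Q(x+s)\le Q(x)-L\tau^2+L\tau^2/2$. ∎

The global part has a parameter $H\in[1,\sqrt\kappa]$. Set
$$r=\min\{R,21R/H\},\quad \eta=10Lr^2,\quad T=\lfloor120r^2/\tau^2\rfloor+1,\quad M=\lceil H^{d/2}\rceil.$$
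Then
$$R/r\le H,\qquad \tau\le r,\qquad \tau R\le r^2,\qquad \kappa\le T=\mathcal O(\kappa^2/H^2).\tag{2.2}$$
In Sections 2–5, $\mathcal O$ hides only universal constants.

Let $Y$ be a maximal subset of $X$ with pairwise distances greater than $r$. The *cell* of a *center* $y\in Y$ is $\{x\in X:\|x-y\|\le r\}$. The cells cover $X$. Two centers, possibly equal, are *neighbors* if their distance is at most $3r$. If $\Delta_Y$ is the largest number of neighbors of a center, then
$$\Delta_Y|Y|\le H^d.\tag{2.3}$$
Indeed, $|Y|=1$ if $H\le21$. Otherwise, comparing volumes gives $|Y|\le(3R/r)^d$ and $\Delta_Y\le7^d$.

To *score* a center $y$, obtain estimates $\hat f(y)$ and $\hat g(y)$ of $f(y)$ and $\nabla f(y)$, and minimize
$$\hat f(y)+\hat g(y)^T(x-y)+h(c(y)+J(y)(x-y))+\|Vx\|_p^p\tag{2.4}$$
over the cell of $y$. The minimum is the score $\hat q(y)$, and $x(y)$ denotes a minimizer. No center is scored twice.

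**Algorithm 2.2.**

1. Set $x^1=\text{Descend}(x_0)$.
2. Score $M$ independent uniformly random centers and one center whose cell contains $x^1$. Let $y_1$ have the least score among them, and put $q_1=\hat q(y_1)$.
3. Set $x^2=\text{Descend}(x(y_1))$.
4. Call a scored center *low* if its score is below $q_1-2\eta$. Score a center whose cell contains $x^2$, and initialize a set $\mathcal C$ with it. Score all neighbors of members of $\mathcal C$ and add the low ones to $\mathcal C$, until $\mathcal C$ stops growing.
5. Let $y_2$ have the least score in $\mathcal C$, and run $\text{Descend}(x(y_2))$.

*Remark 2.5.* As in [19], we count oracle calls only. Problem (2.4) is nonconvex in at most $d$ variables. Solving it and building $Y$ need no further calls, but may take work exponential in $d$. Remark 5.3 gives a variant with only convex subproblems. The pair $(c,J)$ is evaluated once per iteration and once per scored center.

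## 3. Oracle complexity

We first analyze Algorithm 2.2 under an accuracy condition, and then show how to meet it using gradients alone.

**Assumption 3.1.** *Every estimate used by Descend satisfies $\|g-\nabla f(x)\|\le\epsilon/4$. Every scored center satisfies $|\hat f(y)-f(y)|\le8Lr^2$ and $\|\hat g(y)-\nabla f(y)\|\le Lr$.*

Let $q(y)$ be the minimum of $Q$ over the cell of $y$. By (2.1) and Assumption 3.1, the model (2.4) is within $\eta$ of $Q$ on that cell. Hence
$$|\hat q(y)-q(y)|\le\eta,\qquad Q(x(y))\le\hat q(y)+\eta.\tag{3.1}$$

**Lemma 3.2.** *Under Assumption 3.1, Algorithm 2.2 outputs an $\epsilon$-solution.*

*Proof.* By Lemma 2.4, a run of Descend that does not stop the method lowers $Q$ by at least $TL\tau^2/2>6\eta$. If Step 3 is reached, then
$$Q(x(y_1))\le q_1+\eta\le Q(x^1)+2\eta<Q(x_0).$$
If Step 4 is reached, then $Q(x^2)<q_1-5\eta$. The first member of $\mathcal C$ therefore has score below $q_1-4\eta$ and is low. It follows that
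$$Q(x(y_2))\le\hat q(y_2)+\eta<q_1-3\eta<Q(x_0).$$
Thus any output of the three runs is an $\epsilon$-solution, and it remains to show that the third run stops the method.

We claim that every center whose cell contains an iterate of that run lies in $\mathcal C$. Argue by induction along the run. Such a center is a neighbor of $y_2$ or, because $\tau\le r$, of a center whose cell contains the preceding iterate. It has therefore been scored. The iterate has $Q<q_1-3\eta$, so the center is low by (3.1), which proves the claim.

All iterates of the third run consequently satisfy $Q\ge\hat q(y_2)-\eta\ge Q(x(y_2))-2\eta$. A decrease of more than $6\eta$ is impossible, so the run stops the method. ∎

**Lemma 3.3.** *There is a random variable $B$, depending only on the $M$ random centers, that bounds the number of scored centers whenever Assumption 3.1 holds. It satisfies $\mathbb EB\le4H^{d/2}$ and, for $\rho\in(0,1)$,*
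$$\operatorname{Prob}\big(B>(3+\log(2/\rho))H^{d/2}\big)\le\rho/2.$$

*Proof.* Draw the random centers in advance. Let $q_*$ be the least value of $q$ among them, and let $Z=|\{y\in Y:q(y)<q_*\}|$. Order $Y$ by increasing $q$. If $Z\ge i$, none of the first $i$ centers was drawn. Hence $\operatorname{Prob}(Z>t)\le e^{-tM/|Y|}$ for $t\ge0$, and $\mathbb EZ\le|Y|/M$.

By (3.1), a low center satisfies $q(y)<q_1-\eta\le q_*$. Thus $|\mathcal C|\le Z$. Take $B=M+1+\Delta_YZ$ and apply (2.3). ∎

All our estimators use the following data structure. Put $r_j=2^{-j}R$. An *anchor tree* has levels $A_0=\{x_0\},A_1,A_2,\dots$, which are initially empty for $j\ge1$. To *insert $x\in X$ at level $j$*, return a member of $A_j$ within distance $r_j$ of $x$ if there is one. Otherwise, insert $x$ at level $j-1$, add $x$ to $A_j$ with the returned point as its parent, and return $x$.

An edge ending at level $j$ has length at most $2r_j$. The members of $A_j$ are more than $r_j$ apart, so
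$$|A_j|\le(3R/r_j)^d.\tag{3.2}$$
Let $\bar j$ be the least $j\ge1$ with $r_j\le r$, so that $r_{\bar j}\ge r/2$. In the *value tree*, each center to be scored is inserted at level $\bar j$. It becomes a member of $A_{\bar j}$, since distinct centers are more than $r$ apart.

**Theorem 3.4.** *Suppose that an oracle returns $\nabla f(x)$ with an arbitrary error of norm at most $\epsilon/4$. Algorithm 2.2 can be implemented so that it always outputs an $\epsilon$-solution, and its expected number of oracle calls is*
$$\mathcal O\big(\kappa^{2-8/(d+6)}\big).$$

*Proof.* Use the oracle directly for $g$ and $\hat g(y)$, noting that $\epsilon/4\le Lr$. Define the real number $j_*$ by $3\cdot2^{j_*}=\sqrt H$, and put
$$\omega_j=(1+|j-j_*|)^2,\qquad m_j=\lceil\omega_j(r_j/r)^2\rceil.$$
Set $\hat f(x_0)=0$. When $y$ joins level $j$ of the value tree with parent $y'$, obtain $\hat f(y)$ by adding to $\hat f(y')$ the left Riemann sum, with $m_j$ oracle gradients, for
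$$\int_0^1\nabla f(y'+t(y-y'))^T(y-y')\,dt.$$
The error on this edge is at most $2Lr_j^2/m_j+\epsilon r_j/2$. Since $\sum_j\omega_j^{-1}\le\pi^2/3$, the error accumulated from the root is at most $7Lr^2+L\tau R\le8Lr^2$. Thus Assumption 3.1 holds, and Lemma 3.2 applies.

For $1\le j\le\bar j$, we have $m_j\le5\omega_j(r_j/r)^2\le45\omega_jH4^{j_*-j}$. Lemma 3.3 and (3.2) give
$$\mathbb E|A_j|\le H^{d/2}\min\{4,2^{d(j-j_*)}\}.$$
As $d\ge4$, it follows that $m_j\mathbb E|A_j|\le180H^{d/2+1}\omega_j4^{-|j-j_*|}$. Summing over $j$ and adding the at most $3T+B$ direct calls gives expected cost
$$\mathcal O(H^{d/2+1}+\kappa^2/H^2).$$
Choose $H=\kappa^{4/(d+6)}$, which lies in $[1,\sqrt\kappa]$. ∎

*Remark 3.5.* Assumption 3.1 of [19] permits larger errors after long steps, but its tolerance is below $\epsilon/4$ after a zero step. Querying each point twice therefore turns that oracle into the one used here.

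## 4. Stochastic variant

Let $f$ be the finite sum in (1.2), with every $\nabla f_i$ being $L_f$-Lipschitz on $\mathcal F$. Write $\mathbf F(x,\xi)=f_\xi(x)$ with $\xi$ uniform, and put $l=\sqrt N$. One oracle call returns one gradient $\nabla\mathbf F(x,\xi)$. Given a failure probability $\rho\in(0,1)$, the notation $\tilde{\mathcal O}$ hides a universal constant and a fixed power of $\log(l\kappa/\rho)$. We use the following special case of [17, Theorem 3.5].

**Lemma 4.1.** *If $Z_1,\dots,Z_\nu$ are independent mean-zero vectors in a Euclidean space with $\|Z_i\|\le a$, then for $e>0$,*
$$\operatorname{Prob}\Big(\Big\|\frac1\nu\sum_iZ_i\Big\|\ge e\Big)\le2\exp\Big(-\frac{\nu e^2}{2a^2}\Big).$$

For an edge from $y'$ to $y\in A_j$, consider
$$D_1=\nabla f(y)-\nabla f(y'),\qquad D_2=\int_0^1\big[\nabla f(y'+t(y-y'))-\nabla f(y')\big]dt.$$
These are the means of $\nabla\mathbf F(y'+t(y-y'),\xi)-\nabla\mathbf F(y',\xi)$ for $t=1$ and for $t$ uniform on $[0,1]$, respectively. In both cases the random vector lies within $4Lr_j$ of its mean. If the $i$th estimate made by the method requires accuracy $e$, we average
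$$\big\lceil32(Lr_j/e)^2\log(4i(i+1)/\rho)\big\rceil\tag{4.1}$$
fresh copies. By Lemma 4.1, the conditional probability of missing that accuracy is at most $\rho/(2i(i+1))$. Thus the event $\mathcal E$ that all estimates meet their accuracies has probability at least $1-\rho/2$.

**Algorithm 4.1: Estimators.** Compute a full gradient $g_0$ at $x_0$. Keep two separate anchor trees for the whole of Algorithm 2.2, each with $\hat g(x_0)=g_0$ at its root.

1. *Gradient tree.* Put $\hat j=\lceil\log_2(8\kappa)\rceil$. Insert each iterate of Descend at level $\hat j$, and take $g$ to be the estimate stored at the returned anchor. On each new edge, set $\hat g(y)=\hat g(y')+\hat D_1$, where $\hat D_1$ has accuracy $\epsilon/(8\hat j)$. Compute $\hat D_1$ by (4.1) or from two full gradients, whichever is cheaper.
2. *Value tree.* Set $\hat f(x_0)=0$. On each new edge ending at level $j$, estimate $D_1$ and $D_2$ with accuracy $e_j=Lr^2/(8\bar jr_j)$, and set
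$$\hat g(y)=\hat g(y')+\hat D_1,\qquad \hat f(y)=\hat f(y')+(\hat g(y')+\hat D_2)^T(y-y').$$

**Lemma 4.2.** *If $\mathcal E$ occurs and $\|g_0-\nabla f(x_0)\|\le\epsilon/16$, then Assumption 3.1 holds.*

*Proof.* The error at an iterate is at most $\epsilon/16+\epsilon/8+Lr_{\hat j}\le\epsilon/4$.

In the value tree, $e_j$ doubles from one level to the next. The gradient error at level $j$ is therefore at most $\epsilon/16+2e_j$. At level $\bar j$ this is at most $L\tau/8+Lr/2\le Lr$. The error in $\hat g(y')+\hat D_2$ is also at most $\epsilon/16+2e_j$. Hence the value error is at most
$$\sum_{j=1}^{\bar j}2r_j(\epsilon/16+2e_j)\le L\tau R/4+Lr^2/2\le Lr^2.\qquad∎$$

**Theorem 4.3.** *For a suitable $H$, with probability at least $1-\rho$, Algorithm 2.2 with Algorithm 4.1 outputs an $\epsilon$-solution after*
$$\tilde{\mathcal O}\Big(l^2+\min\big\{(l\kappa^2)^{1-4/(d+8)},\ \kappa^{3-13/(d+9)}\big\}\Big)\tag{4.2}$$
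*oracle calls, where $l=\sqrt N$.*

*Proof.* With probability at least $1-\rho$, both $\mathcal E$ and the upper bound on $B$ in Lemma 3.3 hold. On this event the output is an $\epsilon$-solution, by Lemmas 4.2 and 3.2. Both choices of $H$ below satisfy $H^{d/2}\le l\kappa^3$, so the logarithms in (4.1) are absorbed by $\tilde{\mathcal O}$.

An edge ending at level $j$ of the value tree costs $\tilde{\mathcal O}((r_j/r)^4)$ calls. By (3.2) and $d\ge4$,
$$|A_j|\le\min\{B,(3R/r_j)^d\}\le B^{1-4/d}(3R/r_j)^4.$$
This tree therefore costs $\tilde{\mathcal O}(B^{1-4/d}H^4)=\tilde{\mathcal O}(H^{d/2+2})$ calls.

For the gradient tree, put $\varrho_j=r_j/\tau\in[1/16,\kappa]$. An edge ending at level $j$ costs $\tilde{\mathcal O}(\min\{l,\varrho_j\}^2)$ calls. The anchors at that level are more than $r_j$ apart and lie on three paths, each of length at most $T\tau$. Thus $|A_j|\le3+3T/\varrho_j$, and
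$$|A_j|\min\{l,\varrho_j\}^2\le3l^2+3lT.\tag{4.3}$$
Since $T\ge\kappa$, we also have $|A_j|\le6T/\varrho_j$. Let $\vartheta=(d-2)/(d-1)$, so that $d(1-\vartheta)=2-\vartheta$. A weighted geometric mean with (3.2) yields
$$|A_j|\varrho_j^2\le(6T/\varrho_j)^\vartheta(3\kappa/\varrho_j)^{2-\vartheta}\varrho_j^2=\mathcal O(T^\vartheta\kappa^{2-\vartheta}).$$
By (2.2), the total cost is
$$\tilde{\mathcal O}\Big(l^2+H^{(d+4)/2}+\min\{l\kappa^2H^{-2},\ \kappa^{2+\vartheta}H^{-2\vartheta}\}\Big).\tag{4.4}$$

First take $H=\min\{\sqrt\kappa,(l\kappa^2)^{2/(d+8)}\}$. Then (4.4) is $\tilde{\mathcal O}(l^2+(l\kappa^2)^{(d+4)/(d+8)}+l\kappa)$. The last term can be dropped, because $l\kappa\le\max\{l^2,(l\kappa^2)^{2/3}\}$ and $(d+4)/(d+8)\ge2/3$.

Alternatively, take $H=\kappa^{(4+2\vartheta)/(d+4+4\vartheta)}$, which is at most $\sqrt\kappa$ since $d\ge4$. Then (4.4) is $\tilde{\mathcal O}(l^2+\kappa^\alpha)$, where
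$$\alpha=\frac{(2+\vartheta)(d+4)}{d+4+4\vartheta}=3-\frac{13d-20}{d^2+7d-12}\le3-\frac{13}{d+9}.$$
The last inequality is equivalent to $6d\ge24$. The better of the two choices gives (4.2). ∎

## 5. Extension to the expectation case

Now let $f(x)=\mathbb E[\mathbf F(x,\xi)]$. We use the same oracle assumption as [19].

**Assumption 5.1.** *For $x,y\in\mathcal F$, we have $\mathbb E\nabla\mathbf F(x,\xi)=\nabla f(x)$ and, almost surely,*
$$\|\nabla\mathbf F(x,\xi)-\nabla f(x)\|\le\sigma,\qquad\|\nabla\mathbf F(x,\xi)-\nabla\mathbf F(y,\xi)\|\le L_f\|x-y\|.$$

**Theorem 5.2.** *Under Assumption 5.1, with probability at least $1-\rho$, an $\epsilon$-solution can be found within the bound (4.2) with $l=1+\sigma/\epsilon$. In particular, the number of oracle calls is*
$$\tilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon^2}+\Big(\frac{LR}\epsilon\Big)^{3-13/(d+9)}\Big).$$

*Proof.* Section 4 uses the finite sum only to compute full gradients. Replace each of them by a sample average of accuracy $\epsilon/(16\hat j)$, and include these averages among the estimates defining $\mathcal E$. By Lemma 4.1, each costs $\tilde{\mathcal O}(l^2)$ calls. On $\mathcal E$, the root has error at most $\epsilon/16$, and the difference of two such averages has error at most $\epsilon/(8\hat j)$. Lemma 4.2 and the proof of Theorem 4.3 now apply unchanged. ∎

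*Remark 5.3.* One may also run Descend alone, with the gradient tree and no iteration limit. On $\mathcal E$ it stops within $T_0=1+8L(Q(x_0)-\min_{\mathcal F}Q)/\epsilon^2$ iterations, and (4.3) bounds its cost by $l^2+lT_0$ up to logarithms. This variant solves only convex subproblems and already gives the rates $N+\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$ for arbitrary $V$.

## 6. A lower bound for the expectation case

We consider arbitrary randomized algorithms with access to independent samples $\xi^1,\xi^2,\dots$. A call specifies a point $x$ and an index $i$, new or previously used, and returns $\mathbf F(x,\xi^i)$ and $\nabla\mathbf F(x,\xi^i)$. The samples are observed only through these answers.

The hard function has a long hidden valley made of rooms with narrow exits. In each room, a slight slope leads to the exit, and noise conceals that slope at every scale. Hidden paths [1, 6, 18] and weakly biased signs [2] are established tools for lower bounds.

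Notation in this section is local. Fix $d\ge13$ and put $k=d-1$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $d$. For a sufficiently large integer $K$, set
$$m=K^{k-10},\quad a=K^{-k},\quad w=K^{-5},\quad\Lambda=K^{-3},\quad\lambda=K^{-3-6/k},\quad a_0=a\lambda/\Lambda.$$
Note that $ma=w^2$.

Fix a smooth function $b:\mathbb R\to[0,1]$ with $b=1$ on $(-\infty,1]$, $b=0$ on $[4,\infty)$, and $b'<0$ on $(1,4)$. Put $\theta(t)=1-b(1+3t)$. Fix also a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,0]$ and supported in $[-5/4,1/4]$, and put $\varphi_j(t)=\varphi(t-2j)$.

**The valley.** We use coordinates $(t,u)\in\mathbb R\times\mathbb R^k$. For each *stage* $j=1,\dots,m$, draw $o_j$ and $\zeta_j$ independently and uniformly from the unit ball of $\mathbb R^k$. The $j$th room has center $o_j$ and exit $z_j=o_j+\Lambda\zeta_j$. Put $z_0=0$ and $\chi_{z,\varrho}(u)=b((\|u-z\|-\varrho)/w)$. Define
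$$\chi(t,u)=\begin{cases}
\chi_{(1-\theta)z_{j-1}+\theta o_j,\ \theta\Lambda}(u),& t\in[2j-2,2j-1],\quad\theta=\theta(t-2j+2),\\
(1-\theta)\chi_{o_j,\Lambda}(u)+\theta\chi_{z_j,0}(u),& t\in[2j-1,2j],\quad\theta=\theta(t-2j+1),\\
\theta(t+1)\chi_{0,0}(u),&t\le0,\\
\theta(2m+1-t)\chi_{z_m,0}(u),&t\ge2m.
\end{cases}$$
The pieces join smoothly because $\theta$ is flat at $0$ and $1$. Each norm is differentiated only where it is at least $w$, so $\|\nabla\chi\|\lesssim w^{-1}$ and $\|\nabla^2\chi\|\lesssim w^{-2}$. For a small constant $\gamma=\gamma(d)\in(0,1)$, let
$$W=-(2w^2+at)\chi,\qquad P_j=\frac{\gamma a}{2\Lambda}\,\varphi_j(t)\,\|u-o_j\|^2\,b\Big(\frac{\|u-o_j\|}{2\Lambda}\Big).$$

**The noise.** Each stage $j$ has two families of nonrandom functions $\Psi_\nu$, with coefficients $\mu_\nu$.

- The *tilts* are $\varphi_j(t)u_i\,b(\|u\|/2)$ for $i=1,\dots,k$, with coefficients $-\gamma a\zeta_{j,i}$.
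- The *bumps* are $\varphi_j(t)\lambda^{-1}\varrho^3b(\|u-y\|/\varrho)$. Here $\varrho$ ranges over $\mathcal S=\{2^{-i}\lambda:i\ge0\}\cap[w/4,\lambda]$, and $y$ ranges over the points of $\frac{\varrho}{4\sqrt k}\mathbb Z^k$ of norm at most $3$. Let $y_{j,\varrho}$ be such a point nearest to $z_j$, so that $\|y_{j,\varrho}-z_j\|\le\varrho/8$. The coefficient is $-\gamma a_0\lambda/\varrho^2$ for $y=y_{j,\varrho}$, and zero otherwise.

For large $K$, all $|\mu_\nu|\le1/2$. Let $\xi$ consist of independent signs $\xi_\nu\in\{\pm1\}$ with means $\mu_\nu$, and define
$$\Phi(\cdot,\xi)=W+\sum_jP_j+\sum_\nu\xi_\nu\Psi_\nu,\qquad\Phi=\mathbb E_\xi\Phi(\cdot,\xi)=:W+E.$$
These functions are supported in $[-1,2m+1]\times\{\|u\|\le8\}$. Each point meets $\lesssim1$ bump supports of each scale, and $\sum_{\varrho\in\mathcal S}\varrho/\lambda\le2$. Also, $a_0|\mathcal S|\le a$ for large $K$. Differentiation therefore gives
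$$\|\nabla\Phi(\cdot,\xi)\|+\|\nabla^2\Phi(\cdot,\xi)\|\lesssim1,\qquad|E|+\|\nabla E\|\lesssim\gamma a,\tag{6.1}$$
with constants independent of $\gamma$.

**Lemma 6.1.** *Let $\gamma$ be sufficiently small. If $\Phi(t,u)\le\Phi(0,0)$, then $\chi(t,u)>0$. If also $t\le2m$, then $\|\nabla\Phi(t,u)\|\gtrsim a_0$.*

*Proof.* We have $\Phi(0,0)=-2w^2$, and $|E|\le w^2$ by (6.1). Thus $W(t,u)\le-w^2$. This implies $\chi>0$, and $\chi\ge1/4$ if $t\le2m$. The case $t<0$ cannot occur, since there $E=0$ and $W>-2w^2$.

Suppose $t\in[2j-2,2j-1]$. Let $\mathbf n$ be the unit vector from $(1-\theta)z_{j-1}+\theta o_j$ toward $u$, or zero if these points coincide. The derivative of $\chi$ in the direction
$$\big(1,\ \theta'\cdot(o_j-z_{j-1}+\Lambda\mathbf n)\big)$$
vanishes, and this direction has norm $\lesssim1$. The derivative of $W$ in this direction is $-a\chi\le-a/4$. By (6.1), that of $\Phi$ is at most $-a/8$ when $\gamma$ is small.

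Suppose next that $t\in[2j-1,2j]$. Since $\chi>0$, we have $\|u-o_j\|<\Lambda+4w<2\Lambda$. In this region the cutoffs in $P_j$ and in the tilts equal one, and
$$E=\text{constant}+\frac{\gamma a}{2\Lambda}\|u-z_j\|^2-\gamma a_0\sum_{\varrho\in\mathcal S}\varrho\,b\Big(\frac{\|u-y_{j,\varrho}\|}{\varrho}\Big).\tag{6.2}$$
If $\|u-z_j\|\le w$, then $\chi_{o_j,\Lambda}(u)=\chi_{z_j,0}(u)=1$, and $\partial_t\Phi=-a$.

Otherwise, differentiate in the unit direction of $(0,u-z_j)$. Both $\chi_{o_j,\Lambda}$ and $\chi_{z_j,0}$ have nonpositive derivative, since $\|z_j-o_j\|\le\Lambda$. So $W$ contributes a nonnegative amount. Where a bump in (6.2) has nonzero gradient, $\|u-y_{j,\varrho}\|>\varrho$, and the angle between $u-y_{j,\varrho}$ and $u-z_j$ has cosine at least $1/2$. Thus every term of (6.2) also contributes a nonnegative amount.

If $\|u-z_j\|\ge\lambda$, the quadratic term contributes at least $\gamma a_0$. If $w<\|u-z_j\|<\lambda$, choose $\varrho\in\mathcal S$ with $\|u-z_j\|/\varrho\in[3/2,3]$. Then $\|u-y_{j,\varrho}\|/\varrho\in[11/8,25/8]$, where $-b'$ is bounded away from zero. This bump contributes $\gtrsim\gamma a_0$. ∎

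**Lemma 6.2.** *There is $\gamma_1=\gamma_1(d)>0$ with the following property. If an algorithm makes at most $\gamma_1mK^{2k}$ calls to $\Phi(\cdot,\xi)$, then the probability that it queries a point with $t>2m$ and $\chi>0$ is less than $1/2$. The probability includes the choice of the $o_j$ and $\zeta_j$.*

*Proof.* Strengthen the oracle so that it reveals the value and gradient of $W+\sum_iP_i$, together with the signs of the chosen sample for all $\Psi_\nu$ whose supports contain the query.

Let $n_j$ count the queries with $t\in[2j-2,2j+1]$. Each query is counted at most twice. Hence some fixed $j\le m-1$ has $\mathbb En_j\le4\gamma_1K^{2k}$. Put $n_*=40\gamma_1K^{2k}$, and halt the algorithm just before $n_j$ would exceed $n_*$. By Markov's inequality, this lowers its success probability by at most $1/10$. We run the halted algorithm in three experiments, with laws $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

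1. The first uses the original oracle.
2. The second deletes the term $\theta\chi_{z_j,0}$ on $[2j-1,2j]$, deletes $\chi$ for $t>2j$, and deletes $P_i$ for $i>j$. It also sets the bump coefficients of all stages $i>j$ to zero.
3. The third, in addition, sets all coefficients of stage $j$ to zero.

Let $U$ be the union of the supports of the terms deleted, and of the bumps whose coefficients are changed, in the second experiment. Let $\mathcal H$ be the event that some query lies in $U$. Success implies $\mathcal H$. By sharing the signs whose means are unchanged, the first two experiments can be coupled until the first query in $U$. Thus $\mathbb P_1(\mathcal H)=\mathbb P_2(\mathcal H)$.

In the third experiment, the vectors $\zeta_j,o_{j+1},\dots,o_m$ are independent of the queries and the remaining parameters. We bound the probability, over these vectors, that a fixed point $(t,u)$ lies in $U$.

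- At most one $\varphi_i$ has $t$ in its support. Meeting $P_i$ or a changed bump of that stage requires $\|u-o_i\|\le8\Lambda$, which has probability $\lesssim\Lambda^k$.
- For $t\ge2j+1$, the section of the valley lies in a ball of radius $2\Lambda$ whose center contains some $o_i$, $i>j$, with weight at least $1/2$. The probability is again $\lesssim\Lambda^k$.
- For $t\in[2j-1,2j+1]$, put $\theta=\theta(t-2j)$. Meeting the deleted part of the valley requires
$$\|u-(1-\theta)(o_j+\Lambda\zeta_j)-\theta o_{j+1}\|\le\theta\Lambda+4w.$$
If $\theta\le K^{-2}$, averaging over $\zeta_j$ gives probability at most $(10w/\Lambda)^k$. Otherwise, averaging over $o_{j+1}$ gives at most $(5\Lambda)^k$.

A union bound now gives
$$\mathbb P_3(\mathcal H)\lesssim n_*K^{-2k}+\gamma_1mK^{2k}K^{-3k}\lesssim\gamma_1.$$

It remains to compare $\mathbb P_3$ and $\mathbb P_2$ as joint laws of the parameters and the transcript. The Kullback–Leibler divergence of a fair sign from a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)\le\mu^2$ for $|\mu|\le1/2$. By the chain rule, $\mathrm{KL}(\mathbb P_3\|\mathbb P_2)$ is at most the $\mathbb P_3$-expectation of the sum of $\mu_\nu^2$ over all revealed signs of stage $j$.

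At most $n_*$ queries reveal such signs. A query meets the bump at $y_{j,\varrho}$ only if $\|u-z_j\|\le5\varrho$. Averaging over $\zeta_j$ and using $k>4$, each query contributes at most
$$a^2+\sum_{\varrho\in\mathcal S}\Big(\frac{5\varrho}\Lambda\Big)^k\frac{a_0^2\lambda^2}{\varrho^4}\ \lesssim\ a^2+\Big(\frac\lambda\Lambda\Big)^k\frac{a^2}{\Lambda^2}=2a^2.$$
Hence $\mathrm{KL}(\mathbb P_3\|\mathbb P_2)\lesssim n_*a^2\lesssim\gamma_1$. Pinsker's inequality gives $\mathbb P_1(\mathcal H)\lesssim\gamma_1+\sqrt{\gamma_1}$, which is below $2/5$ for small $\gamma_1$. ∎

We next fold the long cylinder into a ball.

**Lemma 6.3.** *There is a smooth diffeomorphism $\Gamma$, depending only on $d$ and $m$, from $(-2,2m+2)\times\{\|u\|<9\}$ onto an open subset of a ball $\{x\in\mathbb R^d:\|x\|\le D\}$ with $D\lesssim m^{1/d}$. The first and second derivatives of $\Gamma$ and $\Gamma^{-1}$ are $\lesssim1$.*

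*Proof.* Take a cubical array of cubes of side $100$, with $\lceil(2m+6)^{1/d}\rceil$ cubes along each edge. A back-and-forth ordering gives $2m+6$ distinct cubes in which consecutive ones share a face. In each cube other than the first and last, join the centers of its entry and exit faces. Use a segment if the faces are opposite. Otherwise use one fixed smoothly rounded right angle, with radius of curvature at least $20$, that is straight within distance $10$ of the faces.

The normal tubes of radius $9$ about these arcs are embedded and stay in their cubes. Parametrize the arcs by consecutive unit intervals, with a common constant speed near their ends, and identify their normal spaces with $\mathbb R^k$ by parallel transport. This defines $\Gamma$. Up to rigid motions and orthogonal changes of $u$, only two pieces occur, so the derivative bounds are uniform in $m$. ∎

**Theorem 6.4.** *Fix $p\in(0,1)$ and $d\ge13$. Consider (1.1) with $n=d$, $V=I$, $h=0$ and $\mathcal F=[0,3]^d$, under Assumption 5.1 with $L_f=3$ and $\sigma=1$. There is $C_d>0$ such that the following holds for all sufficiently small $\epsilon$. For every randomized algorithm making at most*
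$$C_d\,\epsilon^{-3+13/d}$$
*oracle calls, there are an instance and a starting point $x_0$ for which, with probability greater than $1/2$, the output either has $Q>Q(x_0)$ or is not an $(\epsilon,\delta)$-approximate first-order stationary point for any $\delta\in(0,1]$.*

*Proof.* Take $K=\lfloor\epsilon^{-1/d}\rfloor$. Extend $\Phi(\Gamma^{-1}(\cdot),\xi)$ by zero. By (6.1) and Lemma 6.3, the result is smooth, with Hessian norm at most some $C=C(d)$. Let $\bar x=(2,\dots,2)^T$, and set
$$\phi(x,\xi)=\frac{\Phi(\Gamma^{-1}(2D(x-\bar x)),\xi)}{4CD^2},\qquad\phi=\mathbb E_\xi\phi(\cdot,\xi),\qquad x_0=\bar x+\frac{\Gamma(0,0)}{2D}.$$
Each $\phi(\cdot,\xi)$ has a $1$-Lipschitz gradient and vanishes outside the ball $\mathcal B$ of radius $1/2$ about $\bar x$. Its gradient therefore has norm at most $1/2$.

Define $\pi_p(t)=t^p$ for $t\ge1$, and $\pi_p(t)=(2-p)t-(1-p)t^2$ on $[0,1]$. Then $\pi_p'$ is $2$-Lipschitz and $|\pi_p'|\le2$. Moreover $\pi_p(t)\le t^p$, because the convex function $t^{p-1}$ lies above its tangent at $1$. Put
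$$\mathbf F(x,\xi)=\phi(x,\xi)-\sum_{i=1}^d\pi_p(x_i).$$
Assumption 5.1 holds with the stated constants. We have $Q=\phi$ on $\mathcal B$, while $Q\ge0>Q(x_0)$ on $\mathcal F\setminus\mathcal B$.

Suppose that $Q(\hat x)\le Q(x_0)$ and $\psi_Q^{\epsilon,\delta}(\hat x)\le\epsilon\delta$ for some $\delta\in(0,1]$. Then $\hat x\in\mathcal B$, and it corresponds to a point $(t,u)$ with $\Phi(t,u)\le\Phi(0,0)$. All coordinates of $\hat x$ exceed $\epsilon$, and all steps of length $\delta/2$ are feasible. Hence $\|\nabla\phi(\hat x)\|\le2\epsilon\le2K^{-d}$.

If $t\le2m$, Lemmas 6.1 and 6.3 would give
$$\|\nabla\phi(\hat x)\|\gtrsim a_0m^{-1/d}=K^{-d+11/d-6/(d-1)}.$$
This is impossible for large $K$, since $11/d>6/(d-1)$. Thus $t>2m$, and $\chi(t,u)>0$ by Lemma 6.1.

Each call to $\mathbf F$ can be simulated by at most one call to $\Phi(\cdot,\xi)$. Count the output as one further query. Since
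$$mK^{2k}=K^{3d-13}\gtrsim\epsilon^{-3+13/d},$$
Lemma 6.2 shows that, for small $C_d$, the success probability averaged over the instances is below $1/2$. It is therefore below $1/2$ for some instance. ∎

*Remark 6.5.* These instances satisfy the hypotheses of Lemma 2.3 with $G=R=3\sqrt d$, so that $S=9\beta d$. Fix $p$, and consider problems with $V=I$, any number of variables, and a given large value of $S$ in Lemma 2.3. By Theorems 5.2 and 6.4, the optimal exponent of $1/\epsilon$ for finding an $\epsilon$-solution in the expectation case is $3-\Theta(1/S)$.

## 7. Conclusions

We have lowered all three oracle bounds of [19] for problem (1.1), and the new rates are also below the dimension-free rates for smooth problems. The exponents depend on an effective dimension that, under the hypotheses of [19] and for square $V$, is bounded independently of the number of variables. In the expectation case with $d\ge13$, the optimal exponent for finding an $\epsilon$-solution lies between $3-13/d$ and $3-13/(d+9)$.

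The gain over the dimension-free rates is asymptotic in $\epsilon$, and it concerns oracle calls rather than arithmetic work. We do not claim optimality for the inexact-gradient and finite-sum bounds, and the exact exponent in the expectation case remains open.

## References

[1] S. Aaronson, *Lower bounds for local search by quantum arguments*, SIAM J. Comput., 35 (2006).

[2] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright, *Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization*, IEEE Trans. Inform. Theory, 58 (2012).

[3] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983).

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[5] A. Beygelzimer, S. Kakade, and J. Langford, *Cover trees for nearest neighbor*, ICML, 2006.

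[6] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, COLT, 2020; arXiv:2001.02968.

[7] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[8] C. Cartis, N. Gould, and P. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011).

[9] X. Chen, P. Toint, and H. Wang, *Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities*, SIAM J. Optim., 29 (2019).

[10] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization*, SIAM J. Sci. Comput., 32 (2010).

[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang, *SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator*, NeurIPS, 2018.

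[12] S. Gratton, E. Simon, and P. Toint, *An algorithm for the minimization of nonsmooth nonconvex functions using inexact evaluations and its worst-case complexity*, Math. Program., 187 (2021).

[13] S. Heinrich, *Multilevel Monte Carlo methods*, in Large-Scale Scientific Computing, Springer, 2001.

[14] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, COLT, 2023; arXiv:2310.09157.

[15] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, *SARAH: A novel method for machine learning problems using stochastic recursive gradient*, ICML, 2017.

[16] Y. Peng, Z. Tang, and W. Jia, *Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness*, arXiv:2609.00045, 2026.

[17] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).

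[18] S. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993).

[19] X. Wang and X. Chen, *Complexity of finite-sum optimization with nonsmooth composite functions and non-Lipschitz regularization*, SIAM J. Optim., 34 (2024).

[20] Y. Xu, R. Jin, and T. Yang, *Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems*, NeurIPS, 2019.

[21] D. Zhou, P. Xu, and Q. Gu, *Stochastic nested variance reduction for nonconvex optimization*, NeurIPS, 2018.

[22] *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization*, preprint, arXiv:2612.42959.

[23] *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, preprint, arXiv:2612.46252.
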